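# A short proof of the rate of convergence of the maximum likelihood estimator of a bounded, compactly supported $k$-monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao and Wellner showed that the maximum likelihood estimator of a bounded, compactly supported $k$-monotone density converges at the rate $n^{-k/(2k+1)}$ in Hellinger distance. We give a short proof whose only outside ingredient is the standard maximal inequality with bracketing. The argument also yields their Hellinger bracketing bound for bounded $k$-monotone functions on $[0,A]$. We correct the logarithmic factor in their companion bound for densities.

**Keywords:** bracketing entropy, $k$-monotone function, maximum likelihood estimator, Hellinger distance

**MSC(2020):** 62G07, 62G20, 41A46

## 1 Introduction

Fix an integer $k\ge1$. A function $f$ on an interval is $1$-monotone if it is non-negative and non-increasing. For $k\ge2$, it is $k$-monotone if each of $f,-f',\dots,(-1)^{k-2}f^{(k-2)}$ is non-negative, non-increasing and convex. Williamson [1] described these functions on the half-line, and Balabdaoui and Wellner [2] studied the maximum likelihood estimator (MLE) of a $k$-monotone density.

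Let $\mathcal M_k$ be the class of all $k$-monotone functions on $(0,1)$, bounded or not. Let $\mathcal M_k^B([0,A])$ be the class of $k$-monotone functions on $[0,A]$ that are bounded by $B$, and let $\mathcal F_k^B([0,A])$ consist of the probability densities among them.

A bracket $[l,u]$ is the set of functions lying pointwise between $l$ and $u$, and its width under a distance $\rho$ is $\rho(l,u)$. We write $N_{[\,]}(\varepsilon,\mathcal F,\rho)$ for the least number of brackets of width at most $\varepsilon$ that cover $\mathcal F$. The norm $\|\cdot\|_r$ refers to Lebesgue measure, and $h(f,g)=\|\sqrt f-\sqrt g\|_2$ is the Hellinger distance. Constants $C$ may change from line to line and depend only on $k$ and, where it occurs, on $r$.

For $k=1$, the entropy bound of order $\varepsilon^{-1}$ and the rate $n^{-1/3}$ go back to Birman and Solomjak [3] and van de Geer [4]. For general $k$, Gao [5] showed that the $L^2$ metric entropy of $\mathcal M_k^1([0,1])$ has order $\varepsilon^{-1/k}$. Gao and Wellner [6, Theorem 2] obtained an upper bound of the same order for Hellinger brackets. This led to their main result [6, Theorem 8]: if $p_0\in\mathcal F_k^B([0,A])$, then the MLE satisfies
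$$h(\hat p_n,p_0)=O_p\big(n^{-k/(2k+1)}\big).\tag{1}$$
Their entropy estimates were later used for Bayesian inference [7]. We know of no other proof of (1) for general $k$.

The proof in [6] starts from the bracketing theorem for monotone functions and proceeds by induction on $k$. It then treats three recursive inequalities, for the $L^2$ distance, for the Hellinger distance and for densities. The passage to (1) also uses the characterization of the MLE, its consistency, and a bound on $\hat p_n(0+)$ from Daniels' inequality.

We need none of these steps. We bracket directly the single class
$$\mathcal T_k=\{\min(f,1):f\in\mathcal M_k\}.$$
Since $f$ is allowed to be unbounded, this class describes a $k$-monotone function at every height. Summing over heights handles both the square root and the ratio $p/(p+p_0)$, so the estimator never has to be bounded. The proof of (1) consists of Lemmas 1–3 and Section 4. The rest of Sections 2 and 3 records the entropy bounds that come with it.

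Three of the ideas are borrowed. Adaptive dyadic approximation by polynomials is due to [3], and it is turned into coding schemes in [8, 9]. Cutting the range of a function into layers with different tolerances is used for log-concave and $s$-concave densities in [10, 11]. The likelihood inequality for convex models in Section 4 is van de Geer's [4, 12]; see [13] for a recent application to mixtures of uniform densities.

Our tools are the next two lemmas. A *cell of level $j$* is an interval $(i2^{-j},(i+1)2^{-j})$, where $i,j$ are integers, $j\ge0$ and $0\le i<2^j$. All polynomials below have degree less than $k$. For a bounded function $g$ and a cell $I$, put
$$e(g,I)=\min_{q\text{ polynomial}}\ \sup_I|g-q|.$$

**Lemma 1.** *Let $g\in\mathcal T_k$ and let $m\ge1$ be an integer. At each level, at most $2m$ cells satisfy $e(g,I)>m^{-k}$.*

*Proof.* Write $g=\min(f,1)$ and $G=(-1)^{k-1}f^{(k-1)}/(k-1)!$, where for $k\ge2$ the last derivative is taken from the right. Then $G$ is non-negative and non-increasing. Read values at $1$ as left limits. For $0<x<b\le1$, Taylor's formula gives
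$$f(x)=\sum_{i=0}^{k-2}\frac{|f^{(i)}(b)|}{i!}(b-x)^i+\theta\,(b-x)^{k-1},\qquad G(b)\le\theta\le G(x).\tag{2}$$
Indeed, $\theta=f(x)$ if $k=1$, and otherwise the integral form of the remainder makes $\theta$ a weighted average of $G$ over $(x,b)$.

Choose $z\in[0,1]$ such that $f>1$ on $(0,z)$ and $f\le1$ on $(z,1)$. Let $t$ be the length of the cells, and put $c=z+mt$. Cells to the left of $z$ have error zero, and at most $m+1$ cells meet $[z,c]$.

Suppose that there are cells to the right of $c$. Taking $b=c$ and $x\downarrow z$ in (2) gives $G(c)(mt)^{k-1}\le1$. On a cell $I=(a,b)$ with $a\ge c$, replacing $\theta$ by $G(b)$ in (2) gives
$$e(g,I)\le\big(G(a)-G(b)\big)t^{k-1}.$$
These errors add up to at most $G(c)t^{k-1}\le m^{1-k}$, so at most $m-1$ of them exceed $m^{-k}$. ∎

**Lemma 2.** *For $1\le r<\infty$ and all $\varepsilon>0$,*
$$\log N_{[\,]}(\varepsilon,\mathcal T_k,\|\cdot\|_r)\le C\varepsilon^{-1/k}.$$

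*Proof.* For $\varepsilon\ge1$ the single bracket $[0,1]$ suffices, so let $\varepsilon<1$. Put $\lambda_s=2^{-ks}$ and $a=kr$, and fix an integer $L\ge1$. By compactness there is a finite set $\mathcal R$ of polynomials, depending only on $k$, such that every polynomial of supremum norm at most $2$ on $(0,1)$ is uniformly within $\lambda_2$ of some $R\in\mathcal R$. Let $R_I$ denote $R$ translated and rescaled to the cell $I$.

Given $g\in\mathcal T_k$, a *state* is a triple $(I,s,q)$ consisting of a cell, an integer $s\ge0$ and a polynomial, with $|g-q|\le\lambda_s$ on $I$. Its *type* is $(j,s)$, where $j$ is the level of $I$. Grow a tree from the state $((0,1),0,0)$ by making at each state the first of the following moves that applies.

- *Stop*, if $j+as\ge(1+a)L$.
- *Split*, if $e(g,I)>\lambda_{s+2}$. Pass to the two halves of $I$, keeping $s$ and $q$.
- *Correct*, otherwise. Take a polynomial $q^*$ with $|g-q^*|\le\lambda_{s+2}$ on $I$. Since $|q^*-q|\le2\lambda_s$ on $I$, some $R\in\mathcal R$ satisfies $|q^*-q-\lambda_sR_I|\le\lambda_{s+2}$ there. Pass to $(I,s+1,q+\lambda_sR_I)$, which is a state because $2\lambda_{s+2}\le\lambda_{s+1}$.

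There are at most $16\cdot2^{\min(j,s)}$ states of type $(j,s)$. Indeed, they have distinct cells, so there are at most $2^j$ of them. If $j\ge1$, each of these cells is half of a cell that was split at some $s'\le s$, and whose error therefore exceeds $\lambda_{s+2}$. Lemma 1 with $m=2^{s+2}$ allows at most $2^{s+4}$ such halves.

If a state is not stopped and $\min(j,s)=L-i$, then
$$(1+a)(L-i)+|j-s|\le j+as<(1+a)L.$$
Thus $i\ge1$ and $|j-s|<(1+a)i$, which leaves at most $Ci$ types for each $i$. Every state has at most two children, so the whole tree has at most
$$1+C\sum_{i\ge1}i\,2^{L-i}\le C2^L$$
states.

List the moves in depth-first order, recording $R$ at each correction. The result is a word of length at most $C2^L$ in an alphabet of $|\mathcal R|+2$ letters. There are at most $\exp(C2^L)$ such words, and the word alone determines all the states.

Each word therefore determines a bracket containing every $g$ that produces it: use $[q-\lambda_s,q+\lambda_s]$ on each stopped cell, and $[0,1]$ at the finitely many remaining points. A stopped cell contributes
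$$2^{-j}(2\lambda_s)^r=2^{r-j-as}\le2^{r-(1+a)L}$$
to the $r$-th power of the width. Summing over at most $C2^L$ cells, we find that the width is at most $C2^{-kL}$. The least $L\ge1$ that makes this at most $\varepsilon$ satisfies $2^L\le C\varepsilon^{-1/k}$. ∎

## 2 Bracketing under the Hellinger distance

We now sum over heights.

**Lemma 3.** *Let $w$ be a measurable function on $(0,1)\times(0,\infty)$ with $0\le w(x,t)\le\min(t^{-1/2},t^{-3/2})$, and put*
$$\Phi f(x)=\int_0^{f(x)}w(x,t)\,dt.$$
*Then for all $\varepsilon>0$,*
$$\log N_{[\,]}(\varepsilon,\{\Phi f:f\in\mathcal M_k\},\|\cdot\|_2)\le C\varepsilon^{-1/k}.$$

*Proof.* For $j\in\mathbb Z$ define
$$\Phi_jg(x)=\int_{2^{j-1}}^{2^j}1\{t\le2^jg(x)\}\,w(x,t)\,dt.$$
Each $\Phi_j$ preserves order and satisfies $|\Phi_ju-\Phi_jl|\le3\cdot2^{-|j|/2}|u-l|$ pointwise. Moreover,
$$\Phi f=\sum_{j\in\mathbb Z}\Phi_jg_j,\qquad g_j=\min(2^{-j}f,1)\in\mathcal T_k.$$

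Let $\eta>0$. For each $j$, fix a smallest cover of $\mathcal T_k$ by brackets of $L^2$ width at most $2^{|j|/4}\eta$. All but finitely many of these covers consist of one bracket. If $g_j\in[l_j,u_j]$ for every $j$, then $\Phi f\in[\sum_j\Phi_jl_j,\sum_j\Phi_ju_j]$, where both series converge because $\int_0^\infty w(x,t)\,dt\le4$. This bracket has width at most
$$3\eta\sum_j2^{-|j|/4}=C\eta.$$
By Lemma 2, the logarithm of the number of such brackets is at most
$$C\sum_j\big(2^{|j|/4}\eta\big)^{-1/k}\le C\eta^{-1/k}.$$
Take $\eta=\varepsilon/C$. ∎

### 2.1 Bounded functions

Choose $w(x,t)=\frac12t^{-1/2}1\{t\le1\}$. Then $\Phi f=\sqrt f$ whenever $f\le1$. The brackets just constructed have non-negative ends, and squaring these gives Hellinger brackets for $f$. On $[0,A]$, the substitution $f\mapsto f(A\,\cdot)/B$ divides Hellinger distances by $\sqrt{AB}$, and at the two endpoints we may use the bracket $[0,B]$. We have recovered [6, Theorem 2].

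**Theorem 4.** *For all $A,B,\varepsilon>0$,*
$$\log N_{[\,]}(\varepsilon,\mathcal M_k^B([0,A]),h)\le C(AB)^{1/(2k)}\varepsilon^{-1/k}.$$

### 2.2 Bounded densities

This subsection is not needed for (1). Theorem 3 of [6] asserts that for densities the factor $(AB)^{1/(2k)}$ can be replaced by $|\log AB|^{1/(2k)}$. That assertion fails for large $AB$, where the correct power of the logarithm is one. The error does not affect (1), for which Theorem 4 can be used in its place in [6]. For $k=1$, the first power of the logarithm already appears in Birgé's $L^1$ bounds [14].

**Theorem 5.** (i) *If $AB\ge2$ and $0<\varepsilon\le1$, then*
$$\log N_{[\,]}(\varepsilon,\mathcal F_k^B([0,A]),h)\le C\log(AB)\,\varepsilon^{-1/k}.$$
(ii) *If $AB\ge k(4k)^L$ for an integer $L\ge1$, then $N_{[\,]}(1/16,\mathcal F_k^B([0,A]),h)\ge2^L$.*

*Proof.* By scaling, assume $A=1$.

(i) Let $L=\lceil\log_2B\rceil$, $I_0=[0,2^{-L}]$ and $I_j=(2^{j-1-L},2^{j-L}]$ for $1\le j\le L$. For a density $f$ in the class, put $b_j=|I_j|\sup_{I_j}f$. Then $b_0\le1$ and $b_j\le2\int_{I_{j-1}}f$ for $j\ge1$, so $\sum b_j\le3$. The positive integers $n_j=\lfloor Lb_j\rfloor+1$ thus have sum at most $5L$, and there are at most $2^{5L}$ possible vectors $(n_j)$.

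Given this vector, we have $f\le n_j/(L|I_j|)$ on $I_j$. Theorem 4 supplies brackets on $I_j$ of width at most $\varepsilon\sqrt{n_j/(5L)}$, with entropy at most $C\varepsilon^{-1/k}$. The squared widths add up to at most $\varepsilon^2$, and the total entropy is at most $5L\log2+C(L+1)\varepsilon^{-1/k}$.

(ii) Put $y_j=(4k)^{-j}$ and $\psi_j(x)=ky_j^{-1}(1-x/y_j)^{k-1}1\{x<y_j\}$. All mixtures of $\psi_0,\dots,\psi_L$ belong to the class. Each $\psi_j$ has mass at least $3/4$ on $(y_{j+1},y_j)$, and these intervals are disjoint. Hence
$$\Big\|\sum c_j\psi_j\Big\|_1\ge\frac12\sum|c_j|\qquad\text{for all real }c_j.$$
Two densities in a bracket of Hellinger width at most $1/16$ are within $1/8$ in $L^1$. So the weights of two mixtures in the same bracket are within $1/4$ in $\ell^1$. The weights of $\psi_1,\dots,\psi_L$ fill a simplex of volume $1/L!$, while an $\ell^1$ ball of radius $1/4$ has volume $2^{-L}/L!$. At least $2^L$ brackets are therefore needed. ∎

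## 3 Bracketing under $L^r(Q)$ distances

Let $Q$ have a Lebesgue density bounded by $D$. If $f\in\mathcal M_k^B([0,A])$, then $f(A\,\cdot)/B$, restricted to $(0,1)$, belongs to $\mathcal T_k$. Undoing the substitution turns a bracket of $L^r$ width $\eta$ into one of $L^r(Q)$ width at most $(DA)^{1/r}B\eta$. Lemma 2 thus gives the following bound.

**Theorem 6.** *Let $1\le r<\infty$, and let $Q$ be a probability measure on $[0,A]$ with density at most $D$. For all $B,\varepsilon>0$,*
$$\log N_{[\,]}(\varepsilon,\mathcal M_k^B([0,A]),L^r(Q))\le C(DAB^r)^{1/(rk)}\varepsilon^{-1/k}.$$

This is inequality (23) of [6]. The other assertions of [6, Theorem 4] play no part in (1), and we do not consider them.

## 4 The rate of convergence of the maximum likelihood estimator

Let $X_1,\dots,X_n$ be independent with law $P_0$. Write $\mathbb P_n$ for their empirical measure and $E^*$ for outer expectation. We use the following standard inequality [15, Lemma 3.4.2], which also underlies the general likelihood bound quoted in [6].

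**Theorem 7.** *Let $\mathcal G$ be a class of measurable functions with $|g|\le1$ and $P_0g^2<\delta^2$ for every $g\in\mathcal G$, and put*
$$J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal G,L^2(P_0))}\,d\varepsilon.$$
*Then, with a universal constant $C$,*
$$E^*\sup_{g\in\mathcal G}|(\mathbb P_n-P_0)g|\le C\frac{J}{\sqrt n}\Big(1+\frac{J}{\delta^2\sqrt n}\Big).$$

We can now prove the main theorem.

**Theorem 8.** *Let $0<A,B<\infty$, and let $\mathcal P$ be a convex set of probability densities on $(0,\infty)$ whose restrictions to $(0,A)$ are $k$-monotone. Suppose that $P_0$ has a density $p_0\in\mathcal P$ that is bounded by $B$ and vanishes on $(A,\infty)$. If $\hat p_n$ maximizes the likelihood over $\mathcal P$, then for every $n\ge1$,*
$$E^*h(\hat p_n,p_0)\le K\,n^{-k/(2k+1)},$$
*where $K$ depends only on $k$ and $AB$. In particular, (1) holds.*

**Remark 9.** One may take for $\mathcal P$ all $k$-monotone densities on $(0,\infty)$, or all $k$-monotone densities on $[0,A]$ extended by zero. Thus Theorem 8 contains [6, Theorem 8] whether or not the estimator uses knowledge of $A$. No bound is imposed on the members of $\mathcal P$ other than $p_0$.

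*Proof.* Rescale so that $A=1$, which replaces $B$ by $AB$. Constants $K$ below depend only on $k$ and this bound. We take $S=\{x\in(0,1):p_0(x)>0\}$ as the sample space. For $p\in\mathcal P$ define, with $0/0=0$,
$$g_p=\frac{p-p_0}{p+p_0},\qquad d(p)^2=\int_0^\infty\frac{(p-p_0)^2}{p+p_0}.$$
Then $|g_p|\le1$, and
$$h(p,p_0)\le d(p)\le\sqrt2,\qquad P_0g_p^2\le d(p)^2,\qquad P_0g_p=-\tfrac12d(p)^2.\tag{3}$$
The identity follows from $2p_0=(p+p_0)-(p-p_0)$ and $\int(p-p_0)=0$.

By convexity, the likelihood of $\hat p_n$ is at least that of $(\hat p_n+p_0)/2$. Hence $0\le\mathbb P_n\log(1+g_{\hat p_n})\le\mathbb P_ng_{\hat p_n}$, and (3) gives
$$d(\hat p_n)^2\le2(\mathbb P_n-P_0)g_{\hat p_n}.\tag{4}$$

To bracket the functions $g_p$, put $v=p_0/B\le1$ and
$$w(x,t)=\frac{v(x)^{3/2}}{(t+v(x))^2}.$$
We have $w\le(t+v)^{-1/2}\le t^{-1/2}$ and $w\le v(t+v)^{-3/2}\le t^{-3/2}$, so Lemma 3 applies. Integration gives $\Phi(p/B)=\sqrt v\,p/(p+p_0)$, that is,
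$$g_p=2v^{-1/2}\Phi(p/B)-1\qquad\text{on }S.$$
A bracket for $\Phi(p/B)$ of $L^2$ width $\eta$ therefore gives a bracket for $g_p$ of $L^2(P_0)$ width at most $2\sqrt B\,\eta$. Consequently,
$$\log N_{[\,]}(\varepsilon,\{g_p:p\in\mathcal P\},L^2(P_0))\le K\varepsilon^{-1/k}.\tag{5}$$

Let $\delta_n=n^{-k/(2k+1)}$ and $W(\delta)=\sup\{|(\mathbb P_n-P_0)g_p|:p\in\mathcal P,\ d(p)<\delta\}$. For $\delta_n\le\delta\le3$, (3) and (5) allow us to apply Theorem 7 with $J\le K\delta^{1-1/(2k)}$. Since $n^{-1/2}=\delta_n^{1+1/(2k)}$, we obtain
$$E^*W(\delta)/\delta\le K\delta_n(\delta_n/\delta)^{1/(2k)}.\tag{6}$$

If $d(\hat p_n)\ge\delta_n$, then $\delta/2\le d(\hat p_n)<\delta$ for some $\delta=2^i\delta_n\le3$ with $i\ge1$, and (4) gives $d(\hat p_n)\le4W(\delta)/\delta$. Thus in all cases
$$h(\hat p_n,p_0)\le d(\hat p_n)\le\delta_n+4\sum_{i\ge1:\ 2^i\delta_n\le3}\frac{W(2^i\delta_n)}{2^i\delta_n}.$$
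By (6), the outer expectation of the right side is at most
$$\delta_n+K\delta_n\sum_{i\ge1}2^{-i/(2k)}\le K\delta_n.$$
Markov's inequality now gives (1). ∎

## References

1. Williamson R E. Multiply monotone functions and their Laplace transforms. *Duke Math J*, **23**: 189–207 (1956)
2. Balabdaoui F, Wellner J A. Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann Statist*, **35**: 2536–2564 (2007)
3. Birman M Š, Solomjak M Z. Piecewise polynomial approximations of functions of classes $W_p^\alpha$. *Mat Sb*, **73**: 331–355 (1967)
4. van de Geer S. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann Statist*, **21**: 14–44 (1993)
5. Gao F. Entropy estimate for $k$-monotone functions via small ball probability of integrated Brownian motion. *Electron Commun Probab*, **13**: 121–130 (2008)
6. Gao F, Wellner J A. On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. *Sci China Ser A*, **52**: 1525–1538 (2009)
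7. Wang K, Ghosal S. Bayesian inference for $k$-monotone densities with applications to multiple testing. arXiv:2306.05173 (2023)
8. Birgé L, Massart P. An adaptive compression algorithm in Besov spaces. *Constr Approx*, **16**: 1–36 (2000)
9. Cohen A, Dahmen W, Daubechies I, DeVore R. Tree approximation and optimal encoding. *Appl Comput Harmon Anal*, **11**: 192–226 (2001)
10. Doss C R, Wellner J A. Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann Statist*, **44**: 954–981 (2016)
11. Kim A K H, Samworth R J. Global rates of convergence in log-concave density estimation. *Ann Statist*, **44**: 2756–2779 (2016)
12. van de Geer S. Rates of convergence for the maximum likelihood estimator in mixture models. *J Nonparametr Statist*, **6**: 293–310 (1996)
13. Kim A K H, Kur G, Guntuboyina A. Convergence rates for estimating multivariate scale mixtures of uniform densities. arXiv:2410.10251 (2024)
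14. Birgé L. Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann Statist*, **15**: 995–1012 (1987)
15. van der Vaart A W, Wellner J A. *Weak Convergence and Empirical Processes*. New York: Springer-Verlag, 1996
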